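# Stacked Focal Temperature Scaling Is Universal for Two Classes and from Fourteen Classes On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focal temperature scaling calibrates a classifier by composing temperature scaling with the calibration map of the focal loss. It has two parameters and never changes the ranking of the classes. We ask which calibration maps can be approximated by applying it repeatedly. First, we prove that with nonnegative focal parameters such stacks are universal among symmetric, ranking-preserving maps if and only if there are two classes or at least fourteen. For two classes the target must be monotone. For three to thirteen classes, an explicit ratio of logit gaps prevents even a single prediction from being corrected freely, at any depth. Secondly, we show that no bounded range of nonnegative focal parameters suffices for all large numbers of classes. Thirdly, we show that arbitrarily small focal parameters of both signs give universality for every number of classes.

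## 1 Introduction

Neural classifiers often rank classes well while reporting unreliable probabilities. Post-hoc calibration corrects the probabilities with a map fitted on validation data. Temperature scaling [6] is the usual choice, partly because it leaves the ranking intact.

Mattei and Loureiro [13] proved that temperature scaling is the only linear scaler that preserves the predicted class, so more flexible methods with this property must be nonlinear. Rahimi et al. [14] characterized the continuous ranking-preserving maps and parametrized them with auxiliary neural networks. Zhang et al. [16] proposed ensembles and compositions of calibrators.

Komisarenko and Kull [10] obtained a nonlinear scaler from the focal loss [12]. They split this loss into a proper loss and a *focal calibration map*, and composed the map with temperature scaling. They found the two transformations nearly indistinguishable for two classes and clearly different for three or four. The focal map itself was first derived by Charoenphakdee et al. [4]. Shah et al. [15] studied which probabilities its inverse amplifies, and iterated the inverse numerically at a fixed parameter.

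If one focal map adds something to temperature scaling, how much can further ones add? To our knowledge, this question has not been considered.

The closest results concern approximation by flows [2, 5, 11]. Most recently, Cai and Tai [3] characterized the nonlinear vector fields that are universal when combined with all affine fields and used with either sign. Neither resource is available here. The only linear maps are scalar multiples of the identity, and a focal map cannot be run backwards when its parameter must be nonnegative.

We make three contributions:

- We show that stacks with focal parameters $\gamma\ge0$ are universal for $n$ classes exactly when $n=2$ or $n\ge14$ (Propositions 2–4). Fourteen is the first $n\geq 2$ with $\log n>3(n-1)/(n+1)$.
- We show that a range $0\le\gamma\le\Gamma$ fails for all large $n$, whereas any range $|\gamma|\le\delta$ is universal for all $n$ (Proposition 5).
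- We deduce that universal stacks approach the best Brier score of any symmetric, ranking-preserving calibration map (monotone if $n=2$), for every distribution of predictions without ties (Proposition 6).

## 2 Focal calibration in logit space

The focal loss assigns the value $-(1-q)^\gamma\log q$ to a predicted probability $q$ of the true class. Its calibration map [4, 10] is

$$\hat p_j(q)\;\propto\;\frac{1}{(1-q_j)^\gamma\left(\frac1{q_j}-\frac{\gamma\log q_j}{1-q_j}\right)}.$$

We represent predictions by logit vectors $s\in\mathbb R^n$ with mean zero. Let $\Pi$ subtract the mean of a vector, and let $\Lambda(s)=\log\sum_i e^{s_i}$. Scalar functions act on vectors coordinatewise. For a function $g$ of the log-probability $x<0$, put

$$F_g(s)=\Pi\, g(s-\Lambda(s)).$$

The focal calibration map is then $F_\gamma:=F_{g_\gamma}$, where

$$g_\gamma(x)=x-\gamma\log(1-e^x)-\log(1+\gamma u(x)),\qquad u(x)=\frac{-xe^x}{1-e^x}. \tag{1}$$

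The function $u$ increases from $0$ to $1$. The derivative of $g_\gamma$ with respect to $\gamma$ at $\gamma=0$ is

$$\psi(x)=-\log(1-e^x)-u(x).$$

The threshold in our results comes from the inflection point of $\psi$.

**Proposition 1.** *Let $\gamma>0$.*

*(a) $g_\gamma'>0$ and $g_\gamma''\ge\gamma\psi''$.*

*(b) If $g_\gamma''(x)=0$, then $g_\gamma'''(x)>0$.*

*(c) The function $\psi''$ has a single zero $x_*\in(-\log14,-\log13)$ and is negative to the left of it. Moreover, there is $c>0$ such that $\psi''(x)\ge c(x-x_*)$ for all $x<0$.*

*Proof.* This is a direct calculation, given in Appendix A.1. ∎

The experiments in [10] also use (1) with $-1<\gamma<0$. These maps preserve rankings too. Indeed, if $q_i>q_j$, then $q_i+q_j\le1$ gives $(1-q_j)/(1-q_i)\le q_i/q_j$. Hence $g_\gamma(\log q_i)-g_\gamma(\log q_j)\ge(1+\gamma)\log(q_i/q_j)>0$.

## 3 Expressive power of stacks

### 3.1 Motivation

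Let $I\subset(-1,\infty)$ be an interval containing $0$. An *$I$-stack* is a finite composition of focal temperature scaling layers

$$s\mapsto F_\gamma(s/T),\qquad \gamma\in I,\quad T>0,$$

each with its own parameters. Actual focal losses correspond to $I=[0,\infty)$.

Every stack preserves rankings and is *symmetric*, meaning that it commutes with permutations of the classes. It is therefore determined by its action on

$$C_n=\Bigl\{s:\ \sum_i s_i=0,\ s_1>\dots>s_n\Bigr\}.$$

We want to know whether stacks obey any further constraint. We call $I$-stacks **universal for $n$ classes** if they approximate every orientation-preserving diffeomorphism of $C_n$, with all derivatives, uniformly on compact sets. Section 4.2 shows that this extends to measurable targets.

### 3.2 Stacks in the binary case

For two classes, write $z=s_1-s_2$ and $U(z)=e^z\log(1+e^{-z})$. Then

$$F_\gamma(z)=(1+\gamma)z-\log\frac{1+\gamma U(z)}{1+\gamma U(-z)}. \tag{2}$$

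A single layer is very close to temperature scaling [10]. However, small and large values of $\gamma$ deviate from it in different ways, and the deviations can be accumulated.

**Proposition 2.** *The $[0,\infty)$-stacks are universal for two classes.*

*Proof.* The proof, in Appendix A.3, combines the limits $\gamma\to0$ and $\gamma\to\infty$ in (2). ∎

### 3.3 Stacks in the multiclass case

With three classes, one layer differs more from temperature scaling, yet stacks are no longer universal. Consider the spread of the losing logits relative to the winning margin,

$$\rho(s)=\frac{s_2-s_n}{s_1-s_2}.$$

**Proposition 3.** *Let $3\le n\le13$, and let $s\in C_n$ satisfy $\rho(s)\le1/4$. Then $\rho(f(s))\le\rho(s)$ for every $[0,\infty)$-stack $f$. In particular, these stacks are not universal.*

*Proof.* Appendix A.4 reduces the claim to the sign of a divided difference of $\psi$. ∎

For example, the prediction $(0.80,0.11,0.09)$ has $\rho\approx0.10$, while $(0.80,0.15,0.05)$ has $\rho\approx0.66$. All images of the first vector stay a fixed distance away from the second.

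From fourteen classes on, the log-probability of the uniform prediction lies to the left of $x_*$. Near that prediction, small $\gamma$ bends the logits concavely and large $\gamma$ bends them convexly. Our main result is that no obstruction remains in this range.

**Proposition 4.** *The $[0,\infty)$-stacks are universal for every $n\ge14$.*

*Proof.* The full proof is in Appendix A.5. We contract a compact set of predictions towards a point at which all losing classes tie. Near this point, the winning margin and the losing logits can be rescaled independently. One layer with very large $\gamma$ then applies a hyperbolic sine to the losing logits, and we show that this generates all local deformations. Finally, we expand the result to the desired outputs. ∎

## 4 Implications

### 4.1 The range of the focal parameter

The proof of Proposition 4 uses large values of $\gamma$. Their size must grow with $n$, unless negative values are allowed.

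**Proposition 5.**

*(a) For each $\Gamma>0$, the $[0,\Gamma]$-stacks are not universal once $n$ is sufficiently large.*

*(b) For each $0<\delta<1$, the $[-\delta,\delta]$-stacks are universal for all $n\ge2$.*

*Proof.* See Appendix A.6. ∎

This gives a theoretical reason to keep the negative parameters that appear in the search grid of [10].

### 4.2 The best achievable calibration

Call a measurable map $f:C_n\to C_n$ *admissible* if $n\ge3$, or if $n=2$ and $f$ is non-decreasing. The binary restriction is necessary, since every binary stack is increasing. We extend $f$ by symmetry to all logit vectors without ties.

**Proposition 6.** *Suppose that $I$-stacks are universal for $n$ classes and that the classifier's logits almost surely have no ties. Then every admissible map is a limit in probability of $I$-stacks. Consequently, the expected Brier score has the same infimum over $I$-stacks as over all admissible maps.*

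*Proof.* See Appendix A.7. ∎

For $I=[0,\infty)$ and $3\le n\le13$, both conclusions fail. Take a constant prediction with $\rho\le1/4$, and true class probabilities that have the same ranking and $\rho>1/4$. An admissible map corrects this prediction exactly. By Proposition 3, the excess Brier score of stacks is bounded away from zero.

## 5 Discussion and conclusions

We determined for which numbers of classes repeated focal temperature scaling is universal. With actual focal losses, it is universal for two classes, fails for three to thirteen, and is universal again from fourteen on. The exceptional range disappears when the focal parameter may be slightly negative. Thus two scalar parameters per layer suffice to approximate, in probability and away from ties, the symmetric maps that [14] represents with auxiliary networks, subject to monotonicity in the binary case.

These results concern expressive power. Our constructions use deep stacks and extreme temperatures. We give no bound on the depth and have run no experiments. Approximation rates, and the behaviour of short stacks fitted on finite validation sets, remain open.

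## References

[1] Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and Partial Differential Equations*, 16, 2003.

[2] Y. Cai and Y. Duan. Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676, 2025.

[3] Y. Cai and X.-C. Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.

[4] N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul, and M. Sugiyama. On focal loss for class-posterior probability estimation: A theoretical perspective. *CVPR*, 2021.

[5] C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2, 2020.

[6] C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[7] M. W. Hirsch. *Differential Topology*. Springer, 1976.

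[8] Y. Ilyashenko and S. Yakovenko. *Lectures on Analytic Differential Equations*. AMS, 2008.

[9] V. Jurdjevic. *Geometric Control Theory*. Cambridge University Press, 1997.

[10] V. Komisarenko and M. Kull. Improving calibration by relating focal loss, temperature scaling, and properness. *ECAI*, 2024. arXiv:2408.11598.

[11] Q. Li, T. Lin, and Z. Shen. Deep neural network approximation of invariant functions through dynamical systems. arXiv:2208.08707, 2022.

[12] T.-Y. Lin, P. Goyal, R. Girshick, K. He, and P. Dollár. Focal loss for dense object detection. *ICCV*, 2017.

[13] P.-A. Mattei and B. Loureiro. The well-tempered classifier: Some elementary properties of temperature scaling. arXiv:2602.14862, 2026.

[14] A. Rahimi, A. Shaban, C.-A. Cheng, R. Hartley, and B. Boots. Intra order-preserving functions for calibration of multi-class neural networks. *NeurIPS*, 2020.

[15] J. Shah, M. Cardone, and A. Dytso. Functional properties of the focal-entropy. *AISTATS*, 2026. arXiv:2603.02533.

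[16] J. Zhang, B. Kailkhura, and T. Y.-J. Han. Mix-n-Match: Ensemble and compositional methods for uncertainty calibration in deep learning. *ICML*, 2020.

## A Supplementary Material

### A.1 Shape of the focal calibration map

**Proposition 1** asserts that $g_\gamma'>0$, that $g_\gamma''\ge\gamma\psi''$, that $g_\gamma'''>0$ at zeros of $g_\gamma''$, and that $\psi''$ has a linear minorant through its only zero.

*Proof.* Put

$$L=-x,\qquad r=\frac{e^x}{1-e^x},\qquad a=1+2r=\coth\frac L2,\qquad \kappa=\frac{\gamma}{1+\gamma u}\le\gamma.$$

Primes denote derivatives in $x$. We have $r'=r(1+r)=1/(4\sinh^2(L/2))$ and $r''=ar'$. Therefore

$$u=Lr\in(0,1),\qquad u'=Lr'-r>0,\qquad u''=r'(La-2)>0,\qquad \psi''=r'(3-La).$$

The inequalities follow from $1-e^{-L}<L<e^L-1$ and $\tanh(L/2)<L/2$. Since $\kappa'=-\kappa^2u'$,

$$\begin{aligned}
g_\gamma'&=1+\gamma r-\kappa u',\\
g_\gamma''&=\gamma r'-\kappa u''+\kappa^2u'^2,\\
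g_\gamma'''&=\gamma r''-\kappa u'''+3\kappa^2u'u''-2\kappa^3u'^3.
\end{aligned} \tag{3}$$

(a) We have $\kappa u'<u'/u=1+r-1/L<1$, so $g_\gamma'>0$. Also $g_\gamma''\ge\gamma(r'-u'')=\gamma\psi''$.

(b) Direct differentiation gives $au''-u'''=2r'^2(\sinh L-L)$ and $u''-au'=ar-2r'$. Substituting in (3),

$$g_\gamma'''-(a-2\kappa u')g_\gamma''=2\kappa r'^2(\sinh L-L)+\kappa u'\bigl(\kappa ar+2(\gamma-\kappa)r'\bigr)>0.$$

(c) The partial fraction expansion of $\coth$ gives

$$3-La=1-\sum_{j\ge1}\frac{4L^2}{L^2+4\pi^2j^2}.$$

This is a strictly decreasing convex function of $L^2$. At $L=\log n$ it equals $3-\frac{n+1}{n-1}\log n$. Since

$$\log13<2.57<\tfrac{18}{7},\qquad \log14>2.63>\tfrac{13}{5},$$

its unique zero $L_*=-x_*$ lies between $\log13$ and $\log14$.

By convexity, $3-La\ge c_1(L_*^2-L^2)$ for some $c_1>0$. Hence

$$\psi''\ge c_1(L_*-L)\cdot(L_*+L)r'.$$

The factor $(L_*+L)r'$ is positive and decreasing in $L$. Replacing it by its value at $L_*$ can only lower the right-hand side, for either sign of $L_*-L=x-x_*$. ∎

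### A.2 Attainable vector fields

We use the Lie saturation technique of Jurdjevic and Kupka (see [9]), which also underlies [2, 3]. Limits of maps and fields are always taken with all derivatives, uniformly on compact subsets of the domain of the limit. Asymptotic expansions are understood in the same sense. We write $e^{tW}$ for the flow of $W$ on its natural domain, and $[V,W]=DW\,V-DV\,W$.

Let $M$ be an open convex subset of a $d$-dimensional space. A *closed class* is a set of smooth maps from open subsets of $M$ into $M$ that contains the identity and is closed under composition and limits. The limits of $I$-stacks form a closed class $\mathcal S$ on $C_n$.

Given a closed class, a field $W$ is *attainable* if $e^{tW}$ belongs to the class for all $t\ge0$. It is *reversible* if both $W$ and $-W$ are attainable.

**Lemma A.** *In any closed class:*

1. *If the maps $f_h$ belong to the class and $(f_h-\mathrm{id})/h\to W$ as $h\downarrow0$, then $W$ is attainable.*
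2. *The attainable fields on a given open set form a closed convex cone. The reversible ones form a closed Lie algebra.*
3. *If $f$ and $f^{-1}$ belong to the class, then pull-back by $f$ preserves attainability.*
4. *If all smooth fields on $M$ are attainable, then the class contains every orientation-preserving embedding into $M$ of an open subset diffeomorphic to $\mathbb R^d$.*

*Proof.* For (1), the $k$-fold iterate of $f_{t/k}$ converges to $e^{tW}$, by convergence of consistent one-step methods. Applying the same fact to the variational equations gives convergence of derivatives.

For (2), apply (1) to $e^{hV}e^{hW}$ and to the commutator of $e^{\sqrt hV}$ and $e^{\sqrt hW}$. Closedness follows from continuous dependence of flows on fields.

For (3), the pulled-back field has flow $f^{-1}e^{tW}f$.

For (4), any compact subset of the domain lies inside an embedded closed ball. The disc theorem [7, Chapter 8] states that two orientation-preserving embeddings of a closed $d$-ball in a connected oriented $d$-manifold differ by a compactly supported isotopy. On the ball, our embedding is therefore the time-one map of a time-dependent field. Approximate that field by fields that are piecewise constant in time. ∎

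On mean-zero vectors in $\mathbb R^k$, put $v(s)=\frac1k\sum_i s_i^2$ and define the fields

$$X=s,\qquad Q=\Pi s^2,\qquad R=\Pi s^3,\qquad P=v(s)\,s.$$

**Lemma B.** *Suppose that a closed class on $C_k$ contains all positive dilations and the map $F_g$, where $g$ is smooth and $g'>0$. Let $A=g''/(2g')$ and $B=g'''/(6g')$, evaluated at $-\log k$. Then $AQ$ is attainable. If $Q$ is reversible, then*

$$(B-A^2)R+(A^2-A)P \tag{4}$$

*is attainable. The same holds on $\mathbb R\times C_k$, with all maps and fields acting on the second factor only.*

*Proof.* Since $\Lambda(hs)=\log k+h^2v/2+O(h^3)$,

$$f_h(s):=\frac{F_g(hs)}{h\,g'(-\log k)}=s+hAQ+h^2(BR-AP)+O(h^3).$$

Since $DQ\,Q=2(R-P)$,

$$e^{hAQ}(s)=s+hAQ+h^2A^2(R-P)+O(h^3).$$

Apply Lemma A(1) to $f_h$, and then to $e^{-hAQ}\circ f_h$ with step $h^2$. ∎

### A.3 Universality in the binary case

**Proposition 2.** *The $[0,\infty)$-stacks are universal for two classes.*

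*Proof.* We identify fields on $z>0$ with functions. Temperature scaling makes $z$ reversible. Apply Lemma A(1) to $F_\gamma/(1+\gamma)$, first with step $\gamma\to0$ and then with step $1/\gamma\to0$. By (2), the fields

$$Y_0=U(-z)-U(z),\qquad Y_\infty=z+\log U(-z)-\log U(z)$$

are attainable, where we have added $z$ to the second. As $z\to\infty$,

$$Y_0=-1+ze^{-z}+O(e^{-z}),\qquad Y_\infty=\log z+O(e^{-z}).$$

Thus $Y_0(tz)\to-1$ and $Y_\infty(tz)/\log t\to1$ as $t\to\infty$. So constant fields are reversible, and we may pull back by translations. The limits

$$Y_\infty(tz)-\log t\to\log z,\qquad t^{-1}e^{t}\bigl(Y_0(z+t)+1\bigr)\to e^{-z}$$

then show that $\log(1+hz)$ and $e^{-hz}$ are attainable for all $h>0$.

Subtract their affine Taylor terms, divide by $h^2$, and let $h\to0$. This gives $-z^2$ and $z^2$, respectively. Subtracting the quadratic terms as well gives $z^3$ and $-z^3$. Since $[z^2,z^k]=(k-2)z^{k+1}$, all polynomial fields are reversible, and hence so are all smooth fields. Lemma A(4) finishes the proof. ∎

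### A.4 The obstruction for three to thirteen classes

**Proposition 3.** *For $3\le n\le13$ and $\rho(s)\le1/4$, no $[0,\infty)$-stack increases $\rho(s)$.*

*Proof.* Temperature scaling preserves $\rho$, so by induction it suffices to treat one map $F_\gamma$. Let $q$ be the softmax of $s$, and let $x_i=\log q_i$.

The inequality $\rho(F_\gamma(s))\le\rho(s)$ says that the chord slope of $g_\gamma$ on $[x_n,x_2]$ is at most its chord slope on $[x_2,x_1]$. Equivalently, the second divided difference $g_\gamma[x_n,x_2,x_1]$ is nonnegative. By Proposition 1(a), it suffices to prove that

$$\psi[x_n,x_2,x_1]\ge0.$$

Note that $q_1\ge1-12q_2$, because $n\le13$.

**Case 1: $q_2<1/24$.** Both $\psi$ and $\psi'$ vanish at $-\infty$. By Proposition 1(c), $\psi$ is therefore negative and decreasing on $(-\infty,x_*]$, an interval that contains $x_n$ and $x_2$. Beyond $x_*$ the function is convex, and $\psi(-\log2)=0$. As $q_1>1/2$, we get $\psi(x_1)>0$. The lower chord thus has negative slope and the upper chord has positive slope.

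**Case 2: $q_2\ge1/24$.** We claim that $q_1q_2^3\ge13^{-4}$. This is immediate if $q_2\ge1/13$. On $[1/24,1/13]$, the function $(1-12t)t^3$ is log-concave, with endpoint values $1/27648$ and $1/28561=13^{-4}$. The claim follows.

Since $\rho(s)\le1/4$,

$$x_1+x_2+x_n\ge\tfrac34(x_1+3x_2)\ge-3\log13>3x_*.$$

By Proposition 1(c), $\psi-\frac c6(x-x_*)^3$ is convex. Hence

$$\psi[x_n,x_2,x_1]\ge\tfrac c6(x_1+x_2+x_n-3x_*)>0.$$

Finally, orientation-preserving diffeomorphisms can send any point of $C_n$ to any other, so the stacks are not universal. ∎

### A.5 Universality from fourteen classes on

**Proposition 4.** *The $[0,\infty)$-stacks are universal for $n\ge14$.*

*Proof.* Put $\nu=1/n$ and $m=n-1$.

**Step 1: the fields $\pm X$, $\pm Q$, $R$ and $-P$ are attainable in $\mathcal S$.**

Temperature scaling gives $\pm X$. Evaluate all derivatives at $x=-\log n<x_*$. For small $\gamma>0$ we have $g_\gamma''=\gamma\psi''+O(\gamma^2)<0$. As $\gamma\to\infty$, the quantity $\kappa\le1/u$ stays bounded, so (3) gives

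$$(g_\gamma',g_\gamma'',g_\gamma''')/\gamma\to(r,r',r'').$$

Thus $A$ takes both signs, and Lemma B makes $Q$ reversible.

At some intermediate $\gamma$ we have $A=0$. There $B>0$ by Proposition 1(b), so (4) gives $R$.

As $\gamma\to\infty$, we have $A\to(1+r)/2$ and $B\to(1+r)(1+2r)/6$, where $r=1/(n-1)$. The field (4) tends to $-\frac{1-r^2}{12}(R+3P)$. Adding a positive multiple of $R$ gives $-P$.

**Step 2: control near a tie.**

Use coordinates $(z,b)$ defined by

$$s_1=(1-\nu)z,\qquad (s_2,\dots,s_n)=b-\nu z,$$

where $b\in\mathbb R^m$ has mean zero. Put $y=z-1$, and let $s^*$ be the point $(y,b)=(0,0)$. Near $s^*$, the set $C_n$ coincides with $M=\mathbb R\times C_m$.

Let $\mathcal V$ be the convex cone of analytic fields near $s^*$ that vanish at $s^*$, commute with permutations of $b$, and restrict to attainable fields in $C_n$. By symmetry, each has the form

$$\begin{aligned}
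\dot y&=\alpha y+\eta\,v(b)+O(y^2+|y||b|^2+|b|^3),\\
\dot b&=\beta b+O(|y||b|+|b|^2).
\end{aligned} \tag{5}$$

We claim that *every triple $(\alpha,\beta,\eta)$ occurs in $\mathcal V$*.

Put $\omega=1-3\nu+3\nu^2$. The table lists our fields up to $O(|b|^3)$ in $\dot z$ and $O(|b|^2)$ in $\dot b$. A hat denotes subtraction of the multiple of $X$ that makes a field vanish at $s^*$.

| $W$ | $\dot z$ | $\dot b$ | $(\alpha,\beta,\eta)$ of $\hat W$ |
|---|---|---|---|
| $Q$ | $(1-2\nu)z^2-v(b)$ | $-2\nu zb$ | $(1-2\nu,\,-1,\,-1)$ |
| $R$ | $\omega z^3+3\nu z\,v(b)$ | $3\nu^2z^2b$ | $(2\omega,\,3\nu-1,\,3\nu)$ |
| $P$ | $(1-\nu)(\nu z^3+z\,v(b))$ | $\nu(1-\nu)z^2b$ | $(1-\nu)(2\nu,\,0,\,1)$ |

By Step 1, the fields $\pm\hat Q$, $\hat R$ and $-\hat P$ lie in $\mathcal V$. By Lemma A(3), $\mathcal V$ is invariant under pull-back by $e^{t\hat Q}$ for all real $t$. Define

$$\tilde\alpha=\alpha+(1-2\nu)\beta,\qquad \tilde\eta=\eta+\frac{\alpha-2\beta}{3-2\nu}.$$

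The common kernel of these two functionals is the line through the triple of $\hat Q$. Both are positive on $\hat R$, where $\tilde\alpha=1-\nu$. Both are negative on $-\hat P$.

Dropping the remainders in (5) amounts to rescaling by $(y,b)\mapsto(h^2y,hb)$ and letting $h\to0$. It therefore commutes with taking flows and pull-backs. In the coordinate $\tilde y=y-v(b)/(3-2\nu)$, the truncated field has triple $(\alpha,\beta,\tilde\eta)$, and the truncation of $\hat Q$ is diagonal. Thus pull-back by $e^{t\hat Q}$ preserves $\alpha$ and $\beta$, and multiplies $\tilde\eta$ by $e^{-(3-2\nu)t}$.

It follows that the image of $\mathcal V$ in the $(\tilde\alpha,\tilde\eta)$-plane contains two opposite open quadrants. Being a convex cone, it is the whole plane. Since $\pm\hat Q\in\mathcal V$, the claim follows.

**Step 3: changing scales.**

Write maps in the coordinates $(y,b)$, and put $\Delta_{\mu,\lambda}(y,b)=(\mu y,\lambda b)$ for $\mu,\lambda>0$. Let $\mathcal Z$ consist of the maps $f$ from open subsets of $M$ into $M$ for which there are $f_h\in\mathcal S$ with

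$$\Delta_{h,h}^{-1}\,f_h\,\Delta_{h,h}\to f\qquad(h\downarrow0).$$

This is a closed class, where closure under limits follows by a diagonal argument. Put $\varepsilon(\mu,\lambda)=\mu+\lambda+\lambda^3/\mu$. We will use the following criterion.

> $(*)$ Suppose that $f_k\in\mathcal S$ and $\Delta_{\mu_k',\lambda_k'}^{-1}f_k\Delta_{\mu_k,\lambda_k}\to f$, where $f$ takes values in $M$. If $\varepsilon(\mu_k,\lambda_k)\to0$ and $\varepsilon(\mu_k',\lambda_k')\to0$, then $f\in\mathcal Z$.

To prove it, choose fields $V_{\alpha,\beta}\in\mathcal V$ with triples $(\alpha,\beta,0)$ for $|\alpha|,|\beta|\le2$. We take nonnegative combinations of four fixed fields, so that the bounds in (5) are uniform.

Fix $(\mu,\lambda)$ with $\varepsilon(\mu,\lambda)$ small. For small $h$, put

$$T=\log(1/h),\qquad \alpha=\frac{\log(h/\mu)}T,\qquad \beta=\frac{\log(h/\lambda)}T.$$

View the flow of $V_{\alpha,\beta}$ in the moving coordinates given by $\Delta_{\mu e^{\alpha t},\lambda e^{\beta t}}$. The linear part cancels. By (5), the remaining field and each of its derivatives are $O(\varepsilon(\mu e^{\alpha t},\lambda e^{\beta t}))$ on compact sets.

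As $h\to0$, both $\alpha$ and $\beta$ tend to $-1$. For small $h$, all three terms of $\varepsilon$ therefore decay at rate at least $1/2$, and their time integral is at most $2\varepsilon(\mu,\lambda)$. Grönwall's inequality gives

$$\Delta_{h,h}^{-1}\,e^{TV_{\alpha,\beta}}\,\Delta_{\mu,\lambda}=\mathrm{id}+O(\varepsilon(\mu,\lambda)),$$

with constants independent of $\mu,\lambda,h$. Traversing the same scales in the opposite order gives

$$\Delta_{\mu,\lambda}^{-1}\,e^{TV_{-\alpha,-\beta}}\,\Delta_{h,h}=\mathrm{id}+O(\varepsilon(\mu,\lambda)).$$

Compose $f_k$ with these flows on its two sides, and let $k\to\infty$ sufficiently slowly as $h\to0$. This proves $(*)$.

We obtain three families in $\mathcal Z$:

- All maps $\Delta_{\mu,\lambda}$, by applying $(*)$ to the identity.
- All translations $(y+\tau,b)$, by multiplying the logits by $1+h\tau$.
- All shears $(y+\tau v(b),b)$, by applying $(*)$ with scales $(h^2,h)$ to the time-one map of a field with triple $(0,0,\tau)$.

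**Step 4: a layer with large $\gamma$.**

Let $c\to\infty$ and set $\gamma=e^c/\sqrt c$. Start from $\Delta_{1/c,1/c}(y,b)$ and multiply the logits by $c$. Up to a common shift, they become $(c+y,b)$. Now apply $F_\gamma$.

A losing class has log-probability $-c+\xi+O(e^{-c})$, where $\xi=b_j-y$. For this class,

$$1+\gamma u=\sqrt c\,e^\xi\bigl(1+c^{-1/2}e^{-\xi}+O(1/c)\bigr),\qquad -\gamma\log(1-q)=c^{-1/2}e^\xi+O(1/c).$$

By (1), its new logit is

$$-c-\tfrac12\log c+2c^{-1/2}\sinh\xi+O(1/c).$$

For the winning class, $-\log(1-q_1)=c+y-\Lambda(b)+O(e^{-c})$. Its new logit is therefore $\gamma(c+y-\Lambda(b))+O(c)$.

Divide all logits by $\gamma c$, and apply $(*)$ with output scales $\bigl(1/c,\ 2/(\gamma c^{3/2})\bigr)$. We find that

$$G_g(y,b):=\bigl(y-\Lambda(b),\ \Pi g(b-y)\bigr)$$

belongs to $\mathcal Z$ for $g=\sinh$. Conjugating by translations gives $g(x)=\sinh(x+\tau)$. Rescaling the second output and letting $\tau\to\pm\infty$ gives $g_\pm(x)=\pm e^{\pm x}$.

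**Step 5: every smooth field on $M$ is reversible in $\mathcal Z$.**

In this step, $v,X,Q,R,P$ refer to the variable $b\in C_m$. By Step 3, the fields $\partial_y$, $X$ and $v\partial_y$ are reversible.

*(i) The fields $yX$ and $Q$.* As $h\to0$,

$$\Delta_{1,h}^{-1}G_{g_\pm}\Delta_{1,h}\to(y-\log m,\ e^{\mp y}b).$$

After translating and rescaling $y$, we see that $yX$ is reversible. Following $G_{g_\pm}$ by $(y,b)\mapsto(y,e^{\pm y}b)$ gives $(y-\Lambda(b),F_{g_\pm}(b))$. Conjugating by $\Delta_{\mu,1}$ replaces the first component by $y-\Lambda(b)/\mu$. Letting $\mu\to\infty$, we get $(y,F_{g_\pm}(b))\in\mathcal Z$. Here $A=\pm1/2$, so $Q$ is reversible by Lemma B.

*(ii) The fields $f(b)\partial_y$.* If $f_1,f_2$ are homogeneous polynomials in $b$ of degrees $k_1,k_2$, then

$$\bigl[f_2\partial_y,[f_1\partial_y,yX]\bigr]=-(k_1+k_2)f_1f_2\,\partial_y.$$

For the power sums $p_k=\frac1m\sum_jb_j^k$, we have

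$$[Q,p_k\partial_y]=k(p_{k+1}-p_2p_{k-1})\partial_y.$$

Starting from $p_1=0$ and $p_2=v$, induction shows that $f\partial_y$ is reversible for every polynomial $f$ in $p_2,\dots,p_m$. These power sums are global coordinates on $C_m$, by Newton's identities and the Vandermonde determinant. Polynomials are dense in the smooth functions on any open set, so $f(b)\partial_y$ is reversible for every smooth $f$.

*(iii) The fields $R$ and $P$.* By (ii), we may precede $G_g$ with the shear $(y+\Lambda(b),b)$. This gives $(y,\Pi g(b-\Lambda(b)-y))$. Conjugating by $\Delta_{\mu,1}$ and letting $\mu\to0$ gives $(y,F_g(b))\in\mathcal Z$.

Apply Lemma B to $\sinh(x+\log m)$, $g_+$ and $g_-$. The resulting attainable fields are

$$\tfrac16R,\qquad -\tfrac1{12}R-\tfrac14P,\qquad -\tfrac1{12}R+\tfrac34P.$$

Their sum with weights $2,3,1$ is zero. All three are therefore reversible, and so are $R$ and $P$.

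*(iv) The fields $f(y,b)\partial_y$.* For $k\geq0$ we have

$$\begin{aligned}
[yX,y^kP]&=2y^{k+1}P,\\
[yX,y^kv\partial_y]&=2y^{k+1}v\partial_y-y^kP,\\
[f(b)\partial_y,y^{k+1}v\partial_y]&=(k+1)y^kf(b)\,v\,\partial_y.
\end{aligned}$$

By induction, all $y^kP$ and $y^kv\partial_y$ are reversible. Since $v>0$ on $C_m$, the last identity gives all $y^kf(b)\partial_y$. By density, we get $f\partial_y$ for every smooth $f$ on $M$.

*(v) All directions.* Let $\mathfrak m$ be the set of fields $W$ such that $fW$ is reversible for every smooth $f$. It is a module over the smooth functions. It is also closed under brackets with any reversible field $V$, because

$$f[V,W]=[V,fW]-V(f)W.$$

By (iv), it contains $\partial_y$. Hence it contains $X=[\partial_y,yX]$, $Q=[X,Q]$ and $R=\frac12[X,R]$. For $W_k=\Pi b^k$,

$$[Q,W_k]=(k-2)W_{k+1}-kp_2W_{k-1}+2p_kW_1.$$

Thus all $W_k$ lie in $\mathfrak m$. By the Vandermonde determinant, $\partial_y,W_1,\dots,W_{m-1}$ form a basis at every point of $M$. So $\mathfrak m$ contains every smooth field.

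**Step 6: moving to the tie and back.**

We return to the fields on $C_n$. For $N\in\{P,R\}$, let $V_N=Q-c_NN$, where $c_N>0$ is chosen so that $V_N(s^*)=0$. By Step 1, both $V_P$ and $-V_R$ are attainable in $\mathcal S$.

By the table, $V_N$ acts on the ray $\{b=0,\ z>0\}$ as $\dot z=(1-2\nu)z^2(1-z)$. Its eigenvalue in the $b$-directions at $s^*$ is negative. Hence $s^*$ is a sink, and its open basin of attraction contains this ray.

We claim that *for each compact $K\subset C_n$, the basin contains $\delta K$ for all small $\delta>0$*. Put $w=s_1-s_n$, so that $|s_i|\le w$. Along $V_N$,

$$\tfrac{d}{dt}\log(s_i-s_j)=s_i+s_j+O(w^2)\qquad(i<j).$$

Choose $w_0>0$ so small that, whenever $w\le w_0$,

$$\tfrac d{dt}\log\rho\le-\tfrac w2,\qquad \bigl|\tfrac d{dt}\log w-(s_1+s_n)\bigr|\le\tfrac w4. \tag{6}$$

In particular, $|\frac d{dt}\log w|\le2w$ in this region.

Every trajectory that starts with $w<w_0$ reaches $w=w_0$. Otherwise $\dot w\ge-2w^2$ gives $\int_0^\infty w\,dt=\infty$, so $\rho\to0$. Then $(s_1+s_n)/w\to1-2\nu>1/2$, and (6) forces $w\to\infty$, a contradiction.

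At the first time when $w=w_0$, we have $2\int w\,dt\ge\log(w_0/w(0))$. Therefore

$$\rho\le\rho(0)\,\bigl(w(0)/w_0\bigr)^{1/4}.$$

For starting points in $\delta K$, this bound tends to zero uniformly as $\delta\to0$. The trajectories thus pass arbitrarily close to the point of the ray with $w=w_0$. That point lies in the open basin, which proves the claim.

Compact subsets of the basin converge uniformly to the sink. For small $\delta$ and large $t$, the orientation-preserving embedding

$$E_N(s)=e^{tV_N}(\delta s)$$

therefore sends $K$ into any prescribed neighbourhood of $s^*$. Moreover, $E_P\in\mathcal S$ and $E_R^{-1}\in\mathcal S$.

**Step 7: conclusion.**

By Step 2, there are $V_\pm\in\mathcal V$ with linear parts $\pm\mathrm{id}$. Poincaré's linearization theorem [8, Section 5] states, in this case, that there is a unique germ of an analytic chart $\phi_\pm$, tangent to the identity at $s^*$, with

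$$\phi_\pm\circ e^{tV_\pm}=e^{\pm t}\phi_\pm.$$

We restrict the charts so that their images are balls about $0$. By uniqueness, they commute with permutations of $b$. They therefore preserve ties in $b$ and, being tangent to the identity, preserve $M$.

For $\tilde f\in\mathcal Z$ with approximating maps $f_h$, put $t=\log(1/h)$. Then

$$e^{tV_+}f_h\,e^{tV_-}=\phi_+^{-1}\,\bigl(\Delta_{h,h}^{-1}\phi_+\Delta_{h,h}\bigr)\bigl(\Delta_{h,h}^{-1}f_h\Delta_{h,h}\bigr)\bigl(\Delta_{h,h}^{-1}\phi_-^{-1}\Delta_{h,h}\bigr)\,\phi_-.$$

The first and third bracketed factors tend to the identity. Hence $\phi_+^{-1}\tilde f\phi_-\in\mathcal S$.

Now let $f$ be an orientation-preserving diffeomorphism of $C_n$. Let $\Omega$ be an open convex set with compact closure in $C_n$. By Step 6, choose $E_P$ sending $\overline\Omega$ into the domain of $\phi_-$, and $E_R$ sending $f(\overline\Omega)$ into the domain of $\phi_+$. The map

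$$\tilde f=\phi_+\,E_R\,f\,E_P^{-1}\,\phi_-^{-1}$$

is an orientation-preserving embedding of $\phi_-E_P(\Omega)$ into $M$. By Step 5 and Lemma A(4), it belongs to $\mathcal Z$. Consequently,

$$f|_\Omega=E_R^{-1}\,(\phi_+^{-1}\tilde f\phi_-)\,E_P\in\mathcal S.$$

Such sets $\Omega$ exhaust $C_n$, so $f\in\mathcal S$. ∎

### A.6 Bounded and signed focal parameters

**Proposition 5.** *(a) The $[0,\Gamma]$-stacks are not universal for large $n$. (b) The $[-\delta,\delta]$-stacks are universal for all $n\ge2$.*

*Proof of (a).* For $0<\gamma\le\Gamma$ and $L=-x\ge2$, equation (3) gives

$$\frac{g_\gamma''}{\gamma r'}\le1-\frac{L-2}{1+\Gamma}+\Gamma L^2r'.$$

The right-hand side tends to $-\infty$ as $L\to\infty$. The three smallest probabilities are always at most $1/(n-2)$. For large $n$, their logarithms thus lie in a half-line on which every such $g_\gamma$ is concave. No stack can then decrease the ratio $(s_{n-1}-s_n)/(s_{n-2}-s_{n-1})$. ∎

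*Proof of (b).* By Lemma A(1), the field $Y=F_\psi$ is reversible. Put $d=n-1$ and use the coordinates $z_j=s_1-s_{j+1}$, so that $0<z_1<\dots<z_d$. Write

$$S(z)=\sum_je^{-z_j},\qquad \mathbf 1=\sum_j\partial_j,\qquad D_\varphi=\sum_j\varphi(z_j)\partial_j.$$

**Step 1: diagonal fields.** As $z_1\to\infty$, the components of $Y$ satisfy

$$Y_j=-\log S-1+z_je^{-z_j}+O(S).$$

Hence $Y(tz)=(tz_1-1)\mathbf 1+o(1)$ as $t\to\infty$. This makes first $z_1\mathbf 1$ and then $\mathbf 1$ reversible. Next, as $c\to\infty$,

$$Y(z+c\mathbf 1)=(c-1-\log S(z))\mathbf 1+ce^{-c}\sum_je^{-z_j}\partial_j+O(e^{-c}).$$

This makes first $(\log S)\mathbf 1$ and then $\sum_je^{-z_j}\partial_j$ reversible.

Replace $z$ by $tz$ and take successive Taylor coefficients at $t=0$. We obtain $(\sum_jz_j)\mathbf 1$, and $D_\varphi$ for all polynomials $\varphi$. By density, $D_\varphi$ is reversible for every smooth $\varphi$ on $(0,\infty)$.

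**Step 2: polynomial fields on a box.** Let $J=J_1\times\dots\times J_d$, where $J_1<\dots<J_d$ are open intervals with disjoint compact closures in $(0,\infty)$. The restrictions to $J$ of reversible fields form a Lie algebra. It contains every $z_k^i\partial_k$, as well as $\sum_{j,k}z_j\partial_k$.

The fields $z_j\partial_k$ with $j\ne k$ are joint eigenvectors of the operators $[z_l\partial_l,\cdot\,]$ with distinct weights. Each of them therefore lies in the algebra. As in [5], all polynomial fields now follow. Explicitly, for $j\ne k$ and monomials $f_1,f_2$ not involving $z_k$,

$$\begin{aligned}
[z_j^i\partial_j,z_j\partial_k]&=z_j^i\partial_k,\\
[f_1\partial_k,z_k^{i+1}\partial_k]&=(i+1)f_1z_k^i\partial_k,\\
[f_1\partial_k,f_2z_k\partial_k]&=f_1f_2\partial_k.
\end{aligned}$$

**Step 3: localization.** Let $\varphi_j$ be smooth and compactly supported in $J_j$. Let $W$ be a reversible field that equals $f(z_k)\prod_{j\ne k}z_j\,\partial_k$ on $J$, where $f$ is a polynomial. Consider the reversible field

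$$[D_{\varphi_1},[\dots,[D_{\varphi_d},W]\dots]].$$

It vanishes unless the support of every $\varphi_j$ contains a coordinate of $z$. Since the coordinates are ordered, it is supported in $J$. There it equals

$$(\varphi_kf'-f\varphi_k')(z_k)\prod_{j\ne k}\varphi_j(z_j)\,\partial_k.$$

Take $(f,\varphi_k)=(z_k,\varphi)$ and $(f,\varphi_k)=(1,z_k\varphi)$, and subtract the two results. The first factor becomes $2\varphi$.

Thus every product of such test functions, multiplied by any $\partial_k$, is reversible. These products span a dense subspace of the fields compactly supported in $J$. The boxes cover $C_n$, so a partition of unity and a limit give all smooth fields. Lemma A(4) finishes the proof. ∎

### A.7 Approximation of measurable calibration maps

**Proposition 6.** *In the absence of ties, universal stacks approximate every admissible map in probability and have the same infimum of the expected Brier score.*

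*Proof.* The approximation of general maps by diffeomorphisms is classical [1]. We include a short argument for arbitrary distributions.

Identify $C_n$ diffeomorphically with $\mathbb R^d$, and equip it with the law of the sorted logits. Let $f$ be admissible and let $\epsilon>0$. By Lusin's theorem, $f$ is continuous on a compact set $K$ of probability greater than $1-\epsilon$.

Take a fine grid whose hyperplanes have probability zero, and shrink its cells slightly. This gives finitely many disjoint closed cubes $B_i$ meeting $K$ such that:

- the sets $K\cap B_i$ have total probability greater than $1-2\epsilon$;
- $f$ varies by less than $\epsilon$ on each $K\cap B_i$.

Choose distinct points $t_i$ within $\epsilon$ of $f(K\cap B_i)$. If $d=1$, monotonicity of $f$ lets us order them like the cubes.

There is an orientation-preserving diffeomorphism sending the centre of each $B_i$ to $t_i$. For $d\ge2$, such diffeomorphisms act transitively on finite ordered sets of distinct points. For $d=1$, use increasing interpolation. Precede this map by a diffeomorphism that contracts each cube sufficiently close to its centre. The composition is within $3\epsilon$ of $f$ on every $K\cap B_i$.

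By universality, some stack is within $4\epsilon$ of $f$ on these sets. Letting $\epsilon\to0$ gives convergence in probability. The Brier score is bounded and continuous in the prediction, so its expectation converges too. Since every stack is itself admissible, the two infima agree. ∎
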